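# Learning equilibria from data without coverage: the price of deterrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interactive Multi-Agent Imitation Learning (MAIL) is known to fail when the demonstrations miss states that a deviating player can reach. We ask whether deviations can be deterred instead of covered. The learner receives trajectories of an arbitrary Markov Nash equilibrium of a general-sum game, and one threat against each player, such as the minimax punishment. It has no rewards, no transition model and no expert queries. For small $\varepsilon$, we show that the minimax sample complexity is
$$\widetilde\Theta\Big(\frac{H^3S}{\varepsilon^2}\,\min\Big\{\mathcal C,\frac H\varepsilon\Big\}\Big),$$
where $H$ is the horizon, $S$ the number of states and $\mathcal C$ the concentrability coefficient. Coverage is therefore unnecessary, and the optimal rate without it is $\varepsilon^{-3}$. Our algorithm runs in polynomial time. Its policies use memory, which we prove is unavoidable. When the game is known, we compute an imitating equilibrium in polynomial time at rate $\varepsilon^{-2}$ for two players, and show that three players are PPAD-hard.

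## 1 Introduction

Agents trained on demonstrations are often deployed among other agents with interests of their own. Reproducing the demonstrated behavior is then not enough, since the learned policies should also leave nobody a profitable deviation. MAIL measures this by the Nash gap.

Tang et al. (2024) and Freihaut et al. (2025a) showed that a fixed dataset may not suffice for this goal. Freihaut et al. (2025b) traced the difficulty to *irrational* deviations. A player moves to a state that the experts avoid and exploits the clone there. They proved a lower bound of $\Omega(\mathcal C_{\max}/\varepsilon^2)$, where the coefficient $\mathcal C_{\max}$ can be infinite, and they removed the coefficient by querying the expert. Later guarantees rely on feature coverage or queries (Viano et al., 2026), or on continuity of best responses (Bergerault et al., 2026).

These methods try to answer a deviation as the expert would. A Nash equilibrium only needs the deviation to be unprofitable. Moreover, punishing is often much easier than finding an equilibrium. With two players, the first task reduces to linear programming and the second is PPAD-hard.

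> **Question 1.** *If the learner knows how to punish each player, is coverage still needed, and what is the optimal rate?*

A grim trigger does not settle this. When the experts randomize, a deviator can steer towards poorly learned states using only actions that appear in the data. Honest play also visits those states occasionally. With three or more players, one must further decide whom to punish, within a single episode and without knowing the dynamics.

> **Question 2.** *If the whole game is known, do on-path demonstrations make an equilibrium easy to compute?*

Our contributions are the following.

1. We introduce MAIL-GUARD, which combines Behavior Cloning (BC) with a sequential test built from the same data. Given threats, it learns an $\varepsilon$-Nash equilibrium with the expert's payoffs from $\widetilde O(\varepsilon^{-3})$ trajectories, even if $\mathcal C=\infty$.
2. We prove a lower bound that matches in all parameters, up to logarithms, for small $\varepsilon$. This answers **Question 1**. The full factor $\mathcal C$ returns if either the threats or the memory are removed.
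3. We answer **Question 2** positively for two players and negatively for three.

| Result | Extra access | Expert data |
|---|---|---|
| BC (Freihaut et al., 2025a) | none | $\widetilde O(H^4SA\,\mathcal C_{\max}^2/\varepsilon^2)$ |
| Lower bound (Freihaut et al., 2025b) | none | $\Omega(\mathcal C_{\max}/\varepsilon^2)$ |
| MAIL-WARM (Freihaut et al., 2025b) | expert queries | $\widetilde O(H^7S^3A^3/\varepsilon^2)$ |
| **MAIL-GUARD and lower bound** (small $\varepsilon$) | threats | $\widetilde\Theta(H^3S\min\{\mathcal C,H/\varepsilon\}/\varepsilon^2)$ |
| **Lower bound, Markov output** | threats | $\Omega(H^3S\,\mathcal C/\varepsilon^2)$ |
| **Two players, polynomial time** | the game | $\widetilde O(H^3SA/\varepsilon^2)$ |

*Table 1. Bold rows are new. The earlier bounds are quoted for two-player zero-sum games.*

## 2 Preliminaries

**Markov games.** There are $n\ge2$ players, $H$ stages, $S$ states and a fixed initial state $s_1$. Each player has at most $A$ actions, and the available actions may depend on the stage and state. A joint action $\mathbf a$ yields rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and a next state drawn from $P_h(\cdot|s,\mathbf a)$.

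Past states and actions are public. A policy maps histories to distributions over actions, and players randomize independently. It is *Markov* if it depends only on $(h,s)$. Writing $V_i(\pi)$ for the expected total reward of player $i$,
$$\text{Nash-Gap}(\pi)=\max_i\max_{\pi_i'}\;V_i(\pi_i',\pi_{-i})-V_i(\pi).$$
The maximum is over all history-dependent deviations.

**Experts.** The expert $\pi^E$ is any Markov profile with zero Nash gap. Let $V^E_{i,h}$ be its value functions and $d^E_h$ its state distributions. Let $W_{i,h}(s)$ be the best-response value of player $i$ against $\pi^E_{-i}$ from $(h,s)$. Thus $W_{i,1}(s_1)=V_i(\pi^E)$. With $0/0=0$, define
$$\mathcal C=\max_{i,\pi_i,h,s}\frac{d_h^{\pi_i,\pi^E_{-i}}(s)}{d_h^E(s)}.$$
This is the reward-free version of $\mathcal C_{\max}$, which restricts $\pi_i$ to best responses to some policy. Hence $\mathcal C_{\max}\le\mathcal C$.

**Definition 2.1 (Threat).** A threat against player $i$ is a Markov profile $\sigma^i$ of the other players against which her best-response value from every $(h,s)$ is at most $W_{i,h}(s)$.

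The minimax punishment is a threat for every equilibrium at once, so it can be specified without reference to the expert. In a zero-sum game, the two minimax punishments already form an equilibrium. In a general-sum game they usually do not, and that is our case of interest.

## 3 Setting and Main Results

The learner receives $N$ independent state-action trajectories of $\pi^E$. It cannot interact with the expert or the environment. Throughout, $\varepsilon\in(0,H]$, the failure probability is $\delta\in(0,1)$, and $\iota=\log(20nHS^2AN/\delta)$. The notation $\widetilde O$ hides factors polylogarithmic in $n,H,S,A,1/\varepsilon,1/\delta$.

### 3.1 Main result with known threats

Here the learner is given threats $\sigma^1,\dots,\sigma^n$, but neither $r$ nor $P$.

**Theorem 3.1.** *Run Algorithm 1 with threshold $\lambda\ge1$. Let $\kappa=\min\{\lambda,4\iota\,\mathcal C\}$ and*
$$\eta=\frac{nH}{\lambda}+18\sqrt{\frac{\kappa H^3S\iota}{N}}+\frac{48\,\kappa H^3S^2A\,\iota}{N}.$$
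*With probability at least $1-\delta$, the output satisfies $\text{Nash-Gap}(\pi^{\rm out})\le2\eta$ and $|V_i(\pi^{\rm out})-V_i(\pi^E)|\le\eta$ for all $i$. With $\lambda=6nH/\varepsilon$, both errors are at most $\varepsilon$ for*
$$N=\widetilde O\Big(\frac{H^3S}{\varepsilon^2}\min\Big\{\mathcal C,\frac{nH}{\varepsilon}\Big\}(1+SA\varepsilon)\Big).$$

The threshold thus acts as a concentrability coefficient that the learner chooses. A finer test removes the factor $n$ from the leading term.

**Theorem 3.2.** *A polynomial-time variant of Algorithm 1 makes both errors at most $\varepsilon$, with probability at least $1-\delta$, for*
$$N=\widetilde O\Big(\frac{H^4S}{\varepsilon^3}\big(1+(nSA)^2\varepsilon\big)\Big).$$

The lower bound applies even to learners that may output any approximate equilibrium, whether or not it resembles the expert.

**Theorem 3.3.** *Let $H\ge8$, $S\ge16$, $A\ge3$, $16\le C<\infty$ and $\varepsilon\le10^{-4}H$. Suppose a learner achieves Nash gap at most $\varepsilon$ with probability at least $3/4$ on every instance with $\mathcal C\le C$.*

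*(a) If it is given minimax threats, then $N=\Omega(H^3S\min\{C,H/\varepsilon\}/\varepsilon^2)$.*

*(b) If it is given minimax threats but outputs Markov policies, then $N=\Omega(H^3SC/\varepsilon^2)$.*

*(c) If it is given no threats, then $N=\Omega(H^3SC/\varepsilon^2)$.*

When also $\varepsilon\le(nSA)^{-2}$, part (a) is tight up to logarithms. Theorem 3.1 matches it for $C\le H/\varepsilon$, and Theorem 3.2 matches it otherwise.

### 3.2 Main result with a known game

When $r$ and $P$ are known, the obstacle is computational.

**Theorem 3.4.** *For two players and a known game, a polynomial-time algorithm uses $N=\widetilde O(H^3SA/\varepsilon^2)$ trajectories and outputs a Markov profile. With probability at least $1-\delta$, its Nash gap is at most $\varepsilon$ and its trajectory law is within total variation $\varepsilon/H$ of the expert's.*

**Theorem 3.5.** *For three players, $H=2$ and a known game, computing a $1/\mathrm{poly}(A)$-Nash equilibrium is PPAD-hard, even given the exact trajectory law of an expert.*

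## 4 Lower bound

The hard instance has a rare action that every approximate equilibrium must use, so the learner cannot afford to punish it. That action leads to states where the expert must be copied accurately. Only two players have choices.

Let $T=\lfloor H/2\rfloor$. An *outcome* $\omega\in[-2,2]^2$ sends play to one of four absorbing states $z\in\{0,1\}^2$. The coordinates are independent, with $\mathbb P(z_i=1)=1/2+\omega_i/8$. Player $i$ then earns $z_i$ at each stage $h>T$, and there are no other rewards. Hence
$$V_i=(H-T)\big(1/2+\mathbb E\,\omega_i/8\big).$$

The game has parameters $p\le1/2$, $\Delta\le1/4$ and $\theta\in\{\pm1\}^M$, where $M=(S-8)(T-3)=\Omega(SH)$.

- **Start.** Chance moves from $s_1$ to the *gate* or to the *court*, with equal probability.
- **Gate.** Player 1 picks a row and player 2 a column:

| | Inspect | Rest |
|---|---|---|
| Out | outcome $(0,0)$ | outcome $(0,p)$ |
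| In | a uniformly random test | outcome $(1,-1)$ |

- **Tests.** A test $k\in[M]$ consists of one of $S-8$ states and a stage in $\{3,\dots,T-1\}$. A waiting state without choices implements the random delay. At test $k$, player 1 picks $a\in\{\pm1\}$ and player 2 picks $b\in\{\pm1,\text{Refer}\}$. If $b=\pm1$, the outcome is $\omega_1=-\omega_2=a(b-\theta_k\Delta)$. Refer leads to the court.
- **Court.** Play waits until stage $T$. Player 2 then chooses Lenient, with outcome $(1,-1)$, or Harsh, with outcome $(0,-2)$.

Player 2 can neutralize a test without knowing $\theta_k$, by playing Refer and then Harsh. But player 1 must enter with probability at least about $p$, since otherwise player 2 would prefer to rest. If $p$ is a large multiple of $\varepsilon/H$, this punishment is too expensive for player 2. She must then learn most of the $\theta_k$, which takes about $(H/\varepsilon)^2$ visits to each test. Appendix B gives the proof.

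## 5 Non-interactive MAIL algorithm

Let $N_h(s)$ count the demonstrations in state $s$ at stage $h$. Let $N_{j,h}(s,a)$ count those in which player $j$ then plays $a$. A state or action is *seen* if its count is positive. For seen $(s,a)$, let $\widehat P_{j,h}(\cdot|s,a)$ be the empirical law of the next state. This kernel involves the action of one player only.

**Algorithm 1: MAIL-GUARD**

*Input:* demonstrations, threats $\sigma^1,\dots,\sigma^n$, threshold $\lambda$.

1. **Clone.** Set $\widehat\pi_{j,h}(a|s)=N_{j,h}(s,a)/N_h(s)$. At unseen states use the uniform distribution.
2. **Compute future uncertainty.** Set $U_{j,H+1}=0$. For $h=H,\dots,1$ and seen $(s,a)$, set
$$G_{j,h}(s,a)=\frac1{N_h(s)}+\frac1{A\,N_{j,h}(s,a)}+\sum_{s'}\widehat P_{j,h}(s'|s,a)\,U_{j,h+1}(s'),$$
$$U_{j,h}(s)=\sum_a\widehat\pi_{j,h}(a|s)\,G_{j,h}(s,a).$$
3. **Define scores.** Let $\ell_{j,h}(s,a)=G_{j,h}(s,a)/U_{j,h}(s)$. Set it to $\infty$ for an unseen action at a seen state, and to $1$ at an unseen state. Along a play, the score of player $j$ is $L_{j,h}=\prod_{t\le h}\ell_{j,t}(s_t,a_{j,t})$.
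4. **Return** the following profile $\pi^{\rm out}$. Everyone plays $\widehat\pi$ until, at the end of some stage, a score exceeds $\lambda$. This raises an *alarm*, and the smallest such $j$ is *accused*. From then on the others play $\sigma^j$, while $j$ keeps playing $\widehat\pi_j$.

A player's score rises when her own action steers play towards scarce data. Under honest play, each factor has mean one. The scores depend only on the public history, so no mediator is needed.

## 6 Analysis

We now prove Theorem 3.1. Let $P^E_{i,h}(\cdot|s,a)$ and $\bar P_{i,h}(\cdot|s,a)$ be the true next-state laws when player $i$ plays $a$ and the others play $\pi^E_{-i}$ and $\widehat\pi_{-i}$, respectively. Write $m_h(s)=\max\{N_h(s),1\}$ and $qf=\mathbb E_q f$. Appendix C.1 shows that the following hold for all indices with probability at least $1-\delta$.

**(E1)** Take $f=(r_{i,h}+P_hW_{i,h+1})(s,a,\cdot)$ with $q=\pi^E_{-i,h}(\cdot|s)$, or $f=(r_{i,h}+P_hV^E_{i,h+1})(s,\cdot)$ with $q=\pi^E_h(\cdot|s)$. The clone $\widehat q$ of $q$ satisfies
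$$|\widehat qf-qf|\le2\sqrt{\mathrm{Var}_{\widehat q}(f)\,\iota/m_h(s)}+6H\iota/m_h(s).$$

**(E2)** At every $(s'|s,a)$, we have $\bar P_{i,h}\le(1+\frac1H)P^E_{i,h}+\frac{8H\iota}{m_h(s)}$. If $(s,a)$ is seen, also $\bar P_{i,h}\le(1+\frac1H)\widehat P_{i,h}+\frac{8H\iota}{N_{i,h}(s,a)}$.

**(E3)** $d^E_h(s)/m_h(s)\le8\iota/N$.

Fix such a dataset, a player $i$ and any policy $\pi_i$, possibly $\pi_i^{\rm out}$. Probabilities below refer to play under $(\pi_i,\pi^{\rm out}_{-i})$.

### 6.1 Phase 1: Monitoring replaces coverage

For the analysis only, we discard transitions that a reference sub-probability kernel $R$ underestimates. Suppose that no alarm or mark occurred before stage $h$, and that $L_{i,h}\le\lambda$. We then *mark* the realized transition with probability $\big(1-(1+\frac1H)R_h/\bar P_{i,h}\big)_+$, evaluated at $(s_{h+1}|s_h,a_{i,h})$. Marks use fresh randomness and do not affect play.

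Let $\tau$ be the first stage that ends with an alarm or a mark, and $\tau=H$ if there is none. Put
$$I_h=\mathbf 1\{h\le\tau\},\qquad J_h=I_h\mathbf 1\{L_{i,h}\le\lambda\},\qquad u=\mathbb E\sum_{h\le\tau}\frac1{m_h(s_h)}.$$
Let $\mathcal F_h$ contain the history up to $s_h$, the earlier marks, and $a_{i,h}$. By construction,
$$\mathbb P(I_{h+1}=1,\ s_{h+1}=s'\mid\mathcal F_h)\le J_h\big(1+\tfrac1H\big)R_h(s'|s_h,a_{i,h}),\tag{1}$$
$$\mathbb P(\text{mark at }h\mid\mathcal F_h)=J_h\sum_{s'}\Big(\bar P_{i,h}-\big(1+\tfrac1H\big)R_h\Big)_+(s'|s_h,a_{i,h}).\tag{2}$$

The key lemma says that an unaccused deviator meets only $O(\lambda)$ times as much uncertainty as the demonstrations do.

**Lemma 6.1.** *If $R\le\widehat P_i$, then*
$$u+\mathbb E\sum_h\frac{J_h}{A\,N_{i,h}(s_h,a_{i,h})}\le\frac{6\lambda SH}{N},$$
*where terms with $J_h=0$ are zero.*

*Proof.* By (1) and induction, $s_h$ is seen when $I_h=1$, and $a_{i,h}$ is seen when $J_h=1$. Let $Z_h=I_hU_{i,h}(s_h)/L_{i,h-1}$. We claim that
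$$Z_h\ge\frac1\lambda\Big(\frac{I_h}{m_h(s_h)}+\frac{J_h}{A\,N_{i,h}(s_h,a_{i,h})}\Big)+\frac{\mathbb E[Z_{h+1}|\mathcal F_h]}{1+1/H}.$$

- If $I_h=0$, both sides vanish.
- If $I_h=1$ and $J_h=0$, then $Z_{h+1}=0$, $L_{i,h-1}\le\lambda$ and $U_{i,h}(s_h)\ge1/N_h(s_h)$.
- If $J_h=1$, then $Z_h=G_{i,h}(s_h,a_{i,h})/L_{i,h}$. Use $L_{i,h}\le\lambda$ on the first two terms of $G_{i,h}$, and (1) on the third.

Unrolling the claim bounds the left side of the lemma by $e\lambda\,U_{i,1}(s_1)$. The empirical kernels carry the counts of one stage to the counts of the next. Summing over seen states therefore gives
$$\sum_sN_h(s)U_{i,h}(s)\le2S+\sum_{s'}N_{h+1}(s')U_{i,h+1}(s').$$
Hence $N\,U_{i,1}(s_1)\le2SH$. ∎

**Lemma 6.2.** *For some $R$, we have $u\le6\kappa SH/N$ and $\mathbb P(\text{mark})\le48\kappa H^2S^2A\iota/N$.*

*Proof.* If $\kappa=\lambda$, take $R=\widehat P_i$. By (E2), the right side of (2) is at most $8SH\iota J_h/N_{i,h}(s_h,a_{i,h})$. Lemma 6.1 gives both bounds.

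Otherwise take $R=P^E_i$. Fix $(h,s)$, and let $\psi_t(x)$ be the largest probability with which player $i$ can reach $(h,s)$ from $(t,x)$ against $\pi^E_{-i}$. By (1), the process $(1+1/H)^{1-t}I_t\psi_t(s_t)$, $t\le h$, is a supermartingale. So
$$\mathbb P(I_h=1,s_h=s)\le e\,\psi_1(s_1)\le e\,\mathcal C\,d^E_h(s).$$
Now (E3) gives $u\le8e\,\mathcal C\iota SH/N\le6\kappa SH/N$, and (E2) gives $\mathbb P(\text{mark})\le8SH\iota\,u$. ∎

### 6.2 Phase 2: BC up to the alarm

**Lemma 6.3 (Exploitability decomposition).** *For every $R$,*
$$V_i(\pi_i,\pi^{\rm out}_{-i})\le V_i(\pi^E)+7H\sqrt{\iota u}+H\,\mathbb P(\text{mark, or some }j\ne i\text{ is accused}).$$
*If $\pi_i=\pi_i^{\rm out}$, then also*
$$V_i(\pi^{\rm out})\ge V_i(\pi^E)-7H\sqrt{\iota u}-H\,\mathbb P(\text{mark or alarm}).$$

*Proof.* Let $X_h=\sum_{t<h}r_{i,t}+W_{i,h}(s_h)\in[0,H]$. For $h\le\tau$, the opponents play the clone. Take the first pair $(f,q)$ in (E1) at $(s_h,a_{i,h})$. The Bellman equation gives $W_{i,h}(s_h)\ge qf$, so
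$$\mathbb E[X_{h+1}|\mathcal F_h]-X_h\le\widehat qf-qf,\qquad\mathrm{Var}(X_{h+1}|\mathcal F_h)\ge\mathrm{Var}_{\widehat q}(f).$$
By (E1) and Lemma D.2 with $c_h=\iota/m_h(s_h)$, we get $\mathbb EX_{\tau+1}\le V_i(\pi^E)+7H\sqrt{\iota u}$.

Outside the event in the first claim, either $\tau=H$ or the opponents play $\sigma^i$ after stage $\tau$. In both cases, the expected remaining reward is at most $W_{i,\tau+1}(s_{\tau+1})$. On that event it is at most $H$. This proves the first claim.

For the second, take $X_h=H-\sum_{t<h}r_{i,t}-V^E_{i,h}(s_h)$ and leave $a_{i,h}$ out of $\mathcal F_h$. The second pair in (E1) and Lemma D.2 give
$$\mathbb E\Big[\sum_{t\le\tau}r_{i,t}+V^E_{i,\tau+1}(s_{\tau+1})\Big]\ge V_i(\pi^E)-7H\sqrt{\iota u}.$$
Rewards are nonnegative and $V^E_{i,\tau+1}\le H\mathbf 1\{\tau<H\}$, so the claim follows. ∎

*Proof of Theorem 3.1.* If player $j$ follows $\pi_j^{\rm out}$, then $L_{j,\min\{h,\tau\}}$ is a nonnegative martingale with mean one, whatever the others do. By Markov's inequality, an honest player is accused by stage $\tau$ with probability at most $n/\lambda$. A later accusation requires a mark. Lemmas 6.2 and 6.3 now show that every $\pi_i$ earns at most $V_i(\pi^E)+\eta$, while $V_i(\pi^{\rm out})\ge V_i(\pi^E)-\eta$. ∎

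## 7 Conclusion and future directions

Threats and memory together cap the concentrability coefficient at about $H/\varepsilon$, and this cap is optimal. Knowing the game restores the rate $\varepsilon^{-2}$ in polynomial time for two players.

Three directions remain open. First, our bounds match in all parameters only for small $\varepsilon$, and the lower-order terms may be loose. Second, the Nash gap does not require punishments to be credible, and our outputs need not be subgame perfect. Third, the scores are built from visit counts, and it is natural to seek a version with function approximation.

## A Related Work

**Multi-Agent Imitation Learning.** The closest work is Freihaut et al. (2025b). Our tests adapt their perturbed Matching Pennies game, and Theorem 3.3(c) is a general-sum counterpart of their lower bound with the factor $H^3S$. Unilateral coverage is also necessary in offline learning with rewards (Cui and Du, 2022). Babichenko et al. (2017) obtained logarithmic dependence on players and actions in normal-form games. Our variance argument and the factors $1+1/H$ follow Azar et al. (2013, 2017).

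**Detecting and punishing deviations.** Punishment after a statistical test is a classical idea in repeated games. Capitaine et al. (2026) implement it with test martingales, and Gauthier et al. (2026) use such martingales to monitor stochastic games. Alon et al. (2022) show by a minimax argument that a player who causes a rare event can be identified. Yin (2026), following Cardozo (2026), states a version independent of the number of players and monitors running sums of each player's advantages and risks. These works start from a known target profile. We must estimate the profile and the test from the same data, and we determine the resulting sample complexity. The entropy step in Appendix C.2 is in the spirit of Impagliazzo et al. (2014).

**Computation.** The contrast between Theorems 3.4 and 3.5 parallels the one in repeated games (Littman and Stone, 2005; Borgs et al., 2010). The first proof uses robust dynamic programming (Wiesemann et al., 2013). The second uses the kibitzer game of Borgs et al.

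## B Proof of Lower bound

Use the game of Section 4. Set $g=32\varepsilon/H<1/260$ and $\Delta=64g$. In case (a) take $p=\max\{1/C,130g\}$. In cases (b) and (c) take $p=1/C$. In case (c), also delete the action Refer.

**The expert.** Player 1 plays In with probability $p$ and is uniform at tests. Player 2 inspects, plays $b=\pm1$ with mean $\theta_k\Delta$ at test $k$, and is lenient. Player 1 is indifferent at all her choices. At tests, player 2 gets $0$ from $b=\pm1$ and at most $-1$ from Refer. At the gate, she gets $0$ from Inspect and $-p^2$ from Rest. So this is a Nash equilibrium.

Deviations raise the probability of tests and of the waiting state by a factor of at most $1/p$. Every other reachable pair $(h,s)$ has expert probability at least $1/16$. Hence $\mathcal C\le C$.

**The threats.** In cases (a) and (b), the policy (Inspect, Refer, Harsh) gives player 1 the outcome $0$ from every non-absorbing state, and she can guarantee $0$. Player 1's expert policy holds player 2 to $0$ at the gate and the tests, and to $-1$ at the court. Player 2 can guarantee these values. Both policies are therefore minimax threats, and neither depends on $\theta$.

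**Every approximate equilibrium reveals $\theta$.** Fix a profile with Nash gap at most $\varepsilon$. Conditional on either initial move of chance, no player can raise her expected outcome by more than $g$.

Let $x$ and $y$ be the probabilities of In and Rest. Each test is reached by a single history. Conditional on test $k$, define:

- $l_k$, the probability of Refer followed by Lenient;
- $w_k$, the probability of Refer followed by Harsh, and $t_k=l_k+w_k$;
- $\beta_k=\mathbb P(b=1)-\mathbb P(b=-1)$ and $e_k=\beta_k-(1-t_k)\theta_k\Delta$;
- $v_k$, the best-response value of player 1.

Action $a$ earns player 1 the amount $ae_k+\mathbb P(\text{Refer, Lenient}\mid a)$. Thus $v_k\ge|e_k|$ and $v_k\ge l_k-|e_k|$, which gives $l_k\le2v_k$. Bars will denote averages over $k$.

From the gate, the two expected outcomes sum to $(1-x)yp-2x(1-y)\bar w$. Player 1 can obtain $y+(1-y)\bar v$ by entering. Player 2 can obtain $0$ by playing her expert policy. Adding the two gains and using $p\le1/2$,
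$$2g\ge y/2+(1-y)(\bar v+2x\bar w).\tag{3}$$
So $y\le4g\le1/2$, and hence $\bar v+2x\bar w\le4g$. If player 2 deviates to Rest instead, the right side of (3) gains the term $(1-x)p-x$. Therefore $2g\ge p-2x$.

We claim that $\bar w\le1/32$.

- In case (a), $x\ge p/2-g\ge64g$, so $\bar w\le2g/x\le1/32$.
- In case (b), the probability of Harsh does not depend on how the court was reached. It is at most $g$, by player 2's incentive when chance moves directly to the court.
- In case (c), $\bar w=0$.

It follows that $\bar t\le8g+1/32\le1/16$. Let $\widehat\theta_k=\mathrm{sign}(\beta_k)$, with ties broken arbitrarily. If $\widehat\theta_k\ne\theta_k$, then $|e_k|\ge(1-t_k)\Delta$. The fraction of wrong coordinates is thus at most $\bar t+\bar v/\Delta\le1/8$.

**Information.** Draw $\theta$ uniformly. A learner that succeeds with probability $3/4$ has an expected error fraction of at most $3/8$.

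A trajectory visits test $k$ with probability $p/(2M)$. There, flipping $\theta_k$ changes $\mathbb P(b=1)$ by $\Delta$. Given the actions, it changes each $\mathbb P(z_i=1)\in[1/4,3/4]$ by $\Delta/4$. Bounding KL divergence by $\chi^2$, one visit contributes at most
$$\frac{4\Delta^2}{1-\Delta^2}+\frac{2\Delta^2}{3}\le5\Delta^2.$$
The two dataset laws therefore have KL divergence at most $\zeta=5Np\Delta^2/(2M)$. By Pinsker's inequality, each coordinate is wrong with probability at least $(1-\sqrt{\zeta/2})/2$. This forces $\zeta\ge1/8$, that is,
$$N\ge\frac{M}{20p\Delta^2}=\Omega\Big(\frac{H^3S}{p\,\varepsilon^2}\Big).$$
Substituting $p$ proves all three parts of Theorem 3.3. ∎

## C Omitted Proofs

### C.1 Behavior Cloning concentration

Let $P^E_h(s'|s)$ be the expert's state chain. Let $Q_h(\cdot|s,s')$ be the law of the expert's joint action given the transition $s\to s'$, with marginals $Q_{j,h}$. Let $\widehat P_h$ and $\widehat Q_{j,h}$ be the empirical versions, and $N_h(s,s')$ the transition counts. We add one event to (E1)–(E3).

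**(E4)** Every entry $\widehat p$ of $\widehat\pi_j$, $\widehat P_h$ or $\widehat Q_j$ that is based on $m\ge1$ samples satisfies $(\sqrt{\widehat p}-\sqrt p)^2\le6\iota/m$, where $p$ is its true value. Every observed transition has $P^E_h(s'|s)\ge e^{-\iota}$.

Each estimate conditions on $s_h$, on $(s_h,a_{i,h})$ or on $(s_h,s_{h+1})$. Given these variables in all demonstrations, the samples it uses are i.i.d. The functions $f$ in (E1) do not depend on the data. So Lemma D.1 applies conditionally on the counts, and it gives (E1) and the first part of (E4). At unseen states, (E1) and (E2) are trivial.

For (E2), put $\gamma=1/(2H+1)$. By Lemma D.1(i) and AM–GM, each of $\bar P_i$ and $\widehat P_i$ is within $\gamma P^E_i+(H+\frac32)\iota/m$ of $P^E_i$, where $m$ is its sample size. Now use $N_{i,h}(s,a)\le N_h(s)$, $\frac{1+\gamma}{1-\gamma}=1+\frac1H$ and $(2+\frac1H)(H+\frac32)\le8H$.

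Event (E3) is trivial if $d^E_h(s)\le8\iota/N$. Otherwise Chernoff's bound gives $N_h(s)\ge Nd_h^E(s)/2$ except with probability $e^{-\iota}$. The second part of (E4) fails with probability at most $NHSe^{-\iota}$. All failure probabilities sum to at most $20nHS^2ANe^{-\iota}=\delta$.

Below, $D(p,q)=\sum(\sqrt p-\sqrt q)^2$ denotes the squared Hellinger distance.

### C.2 Extension to many players: proof of Theorem 3.2

The factor $n$ came from a union bound over false accusations. We avoid it by bounding the total fluctuation of all the scores.

**The variant.** Let $2\le\lambda\le N$ and $K=nHSA\iota$. Call a transition *heavy* if $N_h(s,s')\ge K$. Set $U_{H+1}=0$, and at seen states define
$$U_h(s)=\frac1{N_h(s)}+\sum_{s'\text{ heavy}}\widehat P_h(s'|s)U_{h+1}(s'),\qquad f_{h,s}(s')=\frac{1/N_h(s)+\mathbf 1\{\text{heavy}\}U_{h+1}(s')}{U_h(s)}.$$
Then $f_{h,s}$ has mean one under $\widehat P_h(\cdot|s)$, and it is at most one on transitions that are not heavy. Also $U_h\ge1/N$, and summing counts as in Lemma 6.1 gives $U_1(s_1)\le SH/N$. Put
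$$\alpha_h(s)=1-\widehat P_h(\cdot|s)\sqrt{f_{h,s}},\qquad\ell'_{j,h}(s,a)=\widehat P_{j,h}(\cdot|s,a)f_{h,s},\qquad\ell''_{j,h}(s,a)=\frac{\widehat P_{j,h}(\cdot|s,a)\sqrt{f_{h,s}}}{1-\alpha_h(s)}.$$
Here $\alpha_h(s)\in[0,1)$, and both new factors have mean one under $\widehat\pi_j$. They define scores $L'_j$ and $L''_j$, with the same conventions as before for unseen states and actions. The alarm now sounds when some player has
$$L_j>n\lambda,\qquad L'_j>\lambda,\qquad\text{or}\qquad L''_j>n\lambda.$$

Fix $i$ and $\pi_i$ as in Section 6. Both $J_h=1$ and marking now require all three scores of player $i$ to be within their thresholds. Take $R=\widehat P_i\,\mathbf 1\{\text{heavy}\}$. Then (1), (2) and Lemma 6.3 still hold.

**Step 1: uncertainty and marks.** We have $U_h\ell'_{i,h}=1/N_h+R_hU_{h+1}$. So the proof of Lemma 6.1, applied to $I_hU_h(s_h)/L'_{i,h-1}$, gives $u\le e\lambda SH/N$.

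Transitions that are not heavy have $\widehat P_{i,h}\le K/N_{i,h}$. By (E2), the right side of (2) is then at most $10SKJ_h/N_{i,h}(s_h,a_{i,h})$. Lemma 6.1 holds for $L_i$ with threshold $n\lambda$, by the same proof. Hence
$$\mathbb P(\text{mark})\le60\,n\lambda KS^2AH/N.$$

**Step 2: total fluctuation.** Write $\alpha_t=\alpha_t(s_t)$ and
$$Y_h=I_h\big(1+\tfrac1H\big)^{1-h}\sqrt{U_h(s_h)}\;\exp\Big(\sum_{t<h}\alpha_t\Big)\Big/L''_{i,h-1}.$$
On heavy transitions, $U_{h+1}(s')\le U_h(s)f_{h,s}(s')$. Together with (1) and $e^\alpha(1-\alpha)\le1$, this makes $Y_h$ a nonnegative supermartingale. We have
$$Y_1\le\sqrt{SH/N},\qquad Y_\tau\ge\exp\Big(\sum_{t\le\tau}\alpha_t-2\Big)\Big/(n\lambda\sqrt N).$$
The maximal inequality gives $\mathbb P(\sum_{t\le\tau}\alpha_t\ge z)\le n\lambda\sqrt{SH}\,e^{2-z}$. So $\mathbb E\sum_{t\le\tau}\alpha_t=O(\iota)$.

**Step 3: dividing it among the players.** Let $\beta_{j,h}(s)=1-\sum_a\widehat\pi_{j,h}(a|s)\sqrt{\ell'_{j,h}(s,a)}$. We claim that at every seen state
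$$\sum_j\beta_{j,h}(s)=O\big(\iota\,\alpha_h(s)+\iota/H\big).\tag{4}$$
If $s$ has no heavy successor, then $f_{h,s}\equiv1$ and the left side is zero. Otherwise $N_h(s)\ge K$.

Drop $h,s$ from the notation. Let $w(s')=\widehat P(s')f(s')$, which is a distribution, and write $wQ=\sum_{s'}w(s')Q(\cdot|s')$. Then $2\alpha=D(w,\widehat P)$ and $2\beta_j=D(\widehat\pi_j,w\widehat Q_j)$. Since $\sqrt D$ is a metric,
$$2\beta_j\le3D(\widehat\pi_j,\pi^E_j)+3D(\pi^E_j,wQ_j)+3D(wQ_j,w\widehat Q_j).$$
By (E4), the first distance is at most $6A\iota/K$. By convexity, and because $w\le\widehat P$ off the heavy transitions, the third is at most
$$\sum_{s'}w(s')\frac{6A\iota}{N_h(s,s')}\le6A\iota\Big(\frac1K+\frac S{N_h(s)}\Big)\le\frac{12SA\iota}K.$$
Summed over $j$, these two terms contribute $O(1/H)$. For the middle term,
$$\sum_jD(\pi^E_j,wQ_j)\le\sum_j\mathrm{KL}(wQ_j\|\pi^E_j)\le\mathrm{KL}(wQ\|\pi^E)\le\mathrm{KL}(w\|P^E)\le(2+\iota)D(w,P^E).$$
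The second inequality holds because $\pi^E$ is a product distribution. The third is data processing, as $\pi^E=P^EQ$. The last uses $w/P^E\le e^\iota$ from (E4), and the bound $\mathrm{KL}(p\|q)\le(2+\log\|p/q\|_\infty)D(p,q)$ (Birgé and Massart, 1998, Lemma 5). Finally, (E4) gives $D(w,P^E)\le4\alpha+12S\iota/K$. This proves (4).

**Step 4: false accusations.** Let $j$ be honest. Let $\rho$ be the first stage with $L'_{j,h}>2$, or $\tau$ if that comes earlier. Optional stopping and the inequality $x\mathbf 1\{x>2\}\le12(\sqrt x-1)^2$ give
$$\lambda\,\mathbb P(L'_{j,\tau}>\lambda)\le\mathbb E\big[L'_{j,\rho}\mathbf 1\{L'_{j,\rho}>2\}\big]\le24\Big(1-\mathbb E\sqrt{L'_{j,\rho}}\Big).$$
Telescoping the square root,
$$1-\mathbb E\sqrt{L'_{j,\rho}}=\mathbb E\sum_{h\le\rho}\sqrt{L'_{j,h-1}}\;\beta_{j,h}(s_h)\le\sqrt2\;\mathbb E\sum_{h\le\tau}\beta_{j,h}(s_h).$$
By (4) and Step 2, these probabilities sum to $O(\iota^2/\lambda)$ over the honest players. The scores $L_j$ and $L_j''$ add at most $2/\lambda$, by Markov's inequality.

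Lemma 6.3 now bounds both errors by
$$O\Big(\frac{H\iota^2}\lambda+\sqrt{\frac{\lambda H^3S\iota}N}+\frac{\lambda\,n^2H^3S^3A^2\iota}N\Big).$$
Choosing $\lambda=\Theta(H\iota^2/\varepsilon)$ proves Theorem 3.2. ∎

### C.3 Proof of Theorem 3.4

Among the policies consistent with the data, each player chooses the one that is worst for her opponent. Let $\mathcal K_{j,h}(s)$ be the polytope of distributions $q$ with
$$\Big|\sqrt{q(a)}-\sqrt{\widehat\pi_{j,h}(a|s)}\Big|\le\sqrt{6\iota/m_h(s)}\quad\text{for all }a.$$
For $\{i,j\}=\{1,2\}$, start from $\widetilde W_{i,H+1}=0$ and solve the linear programs
$$\widetilde W_{i,h}(s)=\min_{q\in\mathcal K_{j,h}(s)}\max_{a_i}\ \mathbb E_{a_j\sim q}\big(r_{i,h}+P_h\widetilde W_{i,h+1}\big)(s,a_i,a_j).$$
Let $\widetilde\pi_{j,h}(\cdot|s)$ be a minimizer. By (E4), the expert is feasible, so $\widetilde W_{i,h}\le W_{i,h}$ by backward induction. Hence no policy earns more than $V_i(\pi^E)$ against $\widetilde\pi_j$. The Nash gap of $\widetilde\pi$ is thus at most $H$ times the total variation distance between the two trajectory laws.

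To bound this distance, let $q$ and $q'$ be the joint action laws of $\pi^E$ and $\widetilde\pi$ at $(h,s)$. Since $D$ is subadditive on products, $D(q,q')\le48A\iota/m_h(s)$. For $f\in[0,1]$, center $f$ at $qf$ and expand $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$. Cauchy–Schwarz gives
$$|q'f-qf|\le2\sqrt{D(q,q')\,\mathrm{Var}_q(f)}+D(q,q').$$
For a set $F$ of trajectories, let $X_h$ be the probability of $F$ when $\widetilde\pi$ takes over from the history at stage $h$. Apply Lemma D.2 under the expert's law, with $\tau=H$ and $c_h=48A\iota/m_h(s_h)$. With (E3), this gives
$$\mathbb P^{\pi^E}(F)-\mathbb P^{\widetilde\pi}(F)\le7\sqrt{384\,HSA\,\iota^2/N},$$
which is at most $\varepsilon/(2H)$ for the stated $N$.

Finally, round the constraints outwards and the values downwards to polynomially many bits. This keeps all $2SH$ programs of polynomial size and changes the bounds by an exponentially small amount. ∎

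### C.4 Proof of Theorem 3.5

Finding a $1/k$-Nash equilibrium of a bimatrix game $M_1,M_2\in[0,1]^{k\times k}$ is PPAD-hard (Chen et al., 2009). Given such a game, build the following one, with stage-2 rewards $(1+\omega_i)/2$ and no other rewards.

At stage 1 only player 3 moves, choosing Out or In. After Out there are no choices and $\omega=0$. After In, players 1 and 2 choose $\mathbf a=(a_1,a_2)$. Simultaneously, player 3 names a player $i\in\{1,2\}$ and an action $a_i'$. Then
$$\omega_3=-\omega_i=M_i(a_i',a_{-i})-M_i(\mathbf a),$$
and the remaining player gets $0$.

Choosing Out, with an equilibrium of $(M_1,M_2)$ played after In, is a Markov Nash equilibrium. It produces a single trajectory, which the reduction can write down.

Now take any $\varepsilon$-Nash equilibrium. Let $\gamma$ be the Nash gap in $(M_1,M_2)$ of what players 1 and 2 play after In. By deviating, player 3 can obtain $\mathbb E\omega_3=\gamma$. Each of the other two can obtain $\mathbb E\omega_i\ge0$ by best responding in the bimatrix game. The three outcomes always sum to zero, so the three gains in reward sum to at least $\gamma/2$. Hence $\gamma\le6\varepsilon$, and $\varepsilon=1/(6k)$ completes the reduction. ∎

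## D Useful results

**Lemma D.1.** *Let $q$ be a product distribution on a finite set, possibly with one factor. Let $\widehat q$ be the product of the empirical marginals of $m$ i.i.d. samples, and let $f\in[0,b]$.*

*(i) With probability at least $1-2e^{-\iota}$, $\ |\widehat qf-qf|\le\sqrt{2\mathrm{Var}_q(f)\iota/m}+b\iota/m$.*

*(ii) With probability at least $1-4e^{-\iota}$, $\ |\widehat qf-qf|\le2\sqrt{\mathrm{Var}_{\widehat q}(f)\iota/m}+6b\iota/m$.*

*(iii) If $f$ is an indicator, the bound in (i) implies $(\sqrt{\widehat qf}-\sqrt{qf})^2\le6\iota/m$.*

*Proof.* (i) We use the averaging argument of Hoeffding (1963). Shifting the sample of each factor cyclically by its own offset again gives $m$ i.i.d. draws from $q$. The value $\widehat qf$ is the average of the resulting sample means over all offsets. By Jensen's inequality, its moment generating function is at most that of one sample mean. So Bernstein's bound applies.

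(ii) The claim is trivial if $m<\iota$. Otherwise put $z=b\sqrt{\iota/m}$ and $\sigma^2=\mathrm{Var}_q(f)$. Part (i) gives $(\widehat qf-qf)^2\le3z^2$. Apply (i) also to $(f-qf)^2$, whose variance is at most $b^2\sigma^2$. This yields
$$\sigma^2\le\mathrm{Var}_{\widehat q}(f)+3z^2+\sqrt2\,\sigma z+z^2.$$
Hence $\sigma^2\le2\mathrm{Var}_{\widehat q}(f)+10z^2$. Substitute this into (i).

(iii) If $qf\ge\iota/m$, use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ with $y=qf$. Otherwise use $(\sqrt x-\sqrt y)^2\le|x-y|$. ∎

**Lemma D.2.** *Let $X_h\in[0,b]$ and $c_h\ge0$ be adapted to $(\mathcal F_h)$, with $X_1$ constant. Let $\tau\le H$ satisfy $\{h\le\tau\}\in\mathcal F_h$. Write $\mu_h=\mathbb E[X_{h+1}|\mathcal F_h]-X_h$ and $v_h=\mathrm{Var}(X_{h+1}|\mathcal F_h)$. If $\mu_h\le2\sqrt{c_hv_h}+6bc_h$ for all $h\le\tau$, then*
$$\mathbb EX_{\tau+1}-X_1\le7b\sqrt{\mathbb E\textstyle\sum_{h\le\tau}c_h}.$$

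*Proof.* Rescale so that $b=1$. Let $\mu$, $v$ and $c$ be the expected sums of $(\mu_h)_+$, $v_h$ and $c_h$ over $h\le\tau$. The left side is at most $\mu$. We have
$$\mathbb E[(1-X_{h+1})^2|\mathcal F_h]\ge(1-X_h)^2+v_h-2(\mu_h)_+,$$
so telescoping gives $v\le1+2\mu$. By Cauchy–Schwarz and AM–GM,
$$\mu\le2\sqrt{c(1+2\mu)}+6c\le2\sqrt c+\mu/2+10c.$$
Thus $\mu\le4\sqrt c+20c$, which is at most $7\sqrt c$ when $\sqrt c\le1/7$. For larger $c$ the claim is trivial. ∎
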